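# A Short Proof of the MSE Expansions for Generalized "Self-Wiener" Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized "self-Wiener" (GSW) estimator is a threshold-type denoiser whose mean-square error (MSE) was characterized by Weiss at high and at low signal-to-noise ratio (SNR). We give short, elementary proofs of both expansions, for every admissible threshold and for both complex and real data. At high SNR, we subtract one zero-mean variable from the squared error and bound what remains by the triangle inequality. This needs no Taylor expansion, density or Gaussian tail estimate. It gives an explicit constant, independent of the threshold, and applies to any centered noise with a finite fourth moment. At low SNR, it suffices to note that the MSE is a smooth, even function of the signal, which also improves the remainder from first to second order.

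## I. Introduction

Thresholding the coefficients of a noisy signal is a standard way to denoise it, and the theory of such methods rests on the mean-square error (MSE) of a single coefficient (e.g., [1], [2]). Two limits are of particular interest. At low signal-to-noise ratio (SNR), the MSE measures how much noise passes the threshold. At high SNR, it measures the cost of shrinking a coefficient that should have been kept.

Weiss and Nadler [3] obtained a thresholding rule, the "self-Wiener" (SW) filter, by inserting the estimate itself into the oracle Wiener gain, and analyzed it in both limits [3, Thms. 3 and 4]. Weiss [4] then allowed an arbitrary threshold $\lambda\ge2$. The main results of [4] are the high- and low-SNR expansions of the MSE of this generalized SW (GSW) estimator [4, Props. 1 and 2].

Both works express the MSE through the first two moments of the estimate. At high SNR, however, these moments contribute large terms that almost cancel, so each must be expanded accurately. In this work, we study the estimation error directly, using the fixed-point equation of [3]. The large terms then never appear.

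This leads to the following results:

- *A pointwise proof at high SNR:* We deduce [4, Prop. 1] from one inequality that holds for every value of the noise. The resulting bound is non-asymptotic and uniform in $\lambda$, and it does not require Gaussianity.
- *A symmetry proof at low SNR:* We obtain [4, Prop. 2] with a smaller remainder. Both proofs also cover the real-valued case stated in [4, Remark 2].
- *Sharpness:* The high-SNR argument identifies the leading coefficient of the remainder, whose order therefore cannot be improved.

Section II sets up the model, and Section III states the results. Section IV compares the arguments with earlier work, and Section V concludes. The complete proofs are in the appendices and use no result from [3] or [4].

## II. Problem Formulation

The GSW estimator acts on each coordinate separately, and the MSE of a vector is the sum of the MSEs of its coordinates. We therefore consider one observation,

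$$y=x+\sigma\xi,$$

with $x$ deterministic and $\sigma>0$ known. In the *complex case*, $x\in\mathbb C$ and $\xi\sim\mathcal{CN}(0,1)$. In the *real case*, $x\in\mathbb R$ and $\xi\sim\mathcal N(0,1)$. Put

$$\eta\triangleq x/\sigma,\qquad z\triangleq y/\sigma=\eta+\xi,$$

so that the SNR is $|\eta|^2$. For a threshold $\lambda\ge2$, let $p\triangleq\Pr(|z|>\lambda)$. Then

$$
p=\begin{cases}Q_1(\sqrt2|\eta|,\sqrt2\lambda),&\text{complex case},\\ Q(\lambda-\eta)+Q(\lambda+\eta),&\text{real case}.\end{cases}\tag{1}
$$

Here $Q$ is the tail function of the standard normal density $\varphi$. The Marcum function $Q_1(\alpha,\beta)$ is the probability that a planar Gaussian vector, with identity covariance and mean of length $\alpha$, has length exceeding $\beta$. In the complex case $\sqrt2z$ is such a vector, so both lines of (1) follow from the definitions.

## III. Generalized "Self-Wiener" Filtering

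We first rewrite the estimator in a convenient form, and then state the two expansions.

### A. Definition and Intuition

The GSW estimator [4, Eq. (8)] is $\widehat x=\sigma w$, where

$$
w=w(z)\triangleq z\,g_\lambda(|z|),\qquad
g_\lambda(r)\triangleq\begin{cases}\dfrac{2r^{-2}}{1-\sqrt{1-4r^{-2}}},&r>\lambda,\\[2mm] 0,&r\le\lambda.\end{cases}
$$

Suppose that $r=|z|>\lambda$, and write $g=g_\lambda(r)$. Rationalizing the denominator gives

$$
g=\tfrac12\left(1+\sqrt{1-4r^{-2}}\right)\in\left(\tfrac12,1\right),\qquad g(1-g)r^2=1.\tag{2}
$$

Hence $1/w^*=z/(gr^2)=(1-g)z=z-w$, and $|w|>r/2>1$. In terms of the error,

$$
w-\eta=\xi-\frac1{w^*}\quad\text{and}\quad|w|>1,\qquad\text{whenever }|z|>\lambda.\tag{3}
$$

Equation (3) explains the high-SNR behavior. Above the threshold, the squared error equals $|\xi|^2-2\Re\{\xi/w\}+|w|^{-2}$. The first term has mean one, and the last is of order $|\eta|^{-2}$. Replacing $w$ by $\eta$ in the middle term changes it by order $|\eta|^{-2}$ and makes its mean zero.

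*Remark 1 (Origin of the identity):* The relation $z=w+1/w^*$ is a rearrangement of the SW fixed-point equation [3, Eq. (16)], and the rationalized gain is [3, Eq. (21)]. Inverting $t\mapsto t+1/t$ is also familiar from singular value shrinkage [5].

### B. Asymptotic MSE Analysis

The quantity of interest is

$$\mathsf{MSE}(\eta,\lambda)\triangleq\mathbb E\left[|\widehat x-x|^2\right]=\sigma^2\,\mathbb E\left[|w-\eta|^2\right].$$

For a scalar $u$ with $|u|=1$ (real in the real case), we have $w(uz)=uw(z)$, and $u\xi$ has the same law as $\xi$. Under Gaussian noise, the MSE thus depends on $\eta$ only through $|\eta|$.

#### 1) High-SNR regime

**Proposition 1 (High-SNR performance).** *In both the complex and the real case, for all $\lambda\ge2$ and $|\eta|\ge2\lambda$,*

$$
\Big|\mathsf{MSE}(\eta,\lambda)-(1-p)|x|^2-p\,\sigma^2\Big|
\le4\,\mathbb E\left[(2+|\xi|)^4\right]\frac{\sigma^2}{|\eta|^2}
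\le500\,\frac{\sigma^2}{|\eta|^2}.\tag{4}
$$

*The first inequality holds for any noise with $\mathbb E[\xi]=0$, $\mathbb E[|\xi|^2]=1$ and $\mathbb E[|\xi|^4]<\infty$, with $p=\Pr(|z|>\lambda)$ computed under that noise.*

*Proof outline:* We subtract the zero-mean variable $|\xi|^2-1-2\Re\{\xi/\eta\}$. Above the threshold, (3) bounds the difference. Below it, the noise is necessarily large, $|\xi|\ge|\eta|/2$. Appendix A gives the full proof.

Together with (1), this contains [4, Prop. 1], which asserts a remainder $\mathcal O(\sigma^2/|\eta|^2)$ for $|\eta|\gg\lambda$. We have not optimized the constant $500$, but the order is exact.

**Corollary 1 (Sharpness).** *For Gaussian noise and fixed $\lambda\ge2$, as $|\eta|\to\infty$,*

$$
\mathsf{MSE}(\eta,\lambda)=(1-p)|x|^2+p\,\sigma^2+\big(\kappa+o(1)\big)\frac{\sigma^2}{|\eta|^2},\tag{5}
$$

*where $\kappa=1$ in the complex case and $\kappa=3$ in the real case.*

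The oracle Wiener gain attains the MSE $\sigma^2|\eta|^2/(1+|\eta|^2)$ [3, Eq. (13)]. Since $1-p$ decays exponentially, the gap between GSW and this oracle is asymptotic to $(\kappa+1)\sigma^2/|\eta|^2$. In the complex case, this is twice the approximation in [3, Eq. (40)], which neglects the remainder.

#### 2) Low-SNR regime

**Proposition 2 (Low-SNR performance).** *For all $\lambda\ge2$ and $|\eta|\le1$,*

$$
\Big|\mathsf{MSE}(\eta,\lambda)-|x|^2-\rho(\lambda)\,\sigma^2\Big|\le c(\lambda)\,\sigma^2|\eta|^2,\tag{6}
$$

*where $c(\lambda)$ is bounded on $[2,\infty)$ and tends to zero as $\lambda\to\infty$. In the complex case,*

$$
\rho(\lambda)=\frac{\lambda^2-1}{2}\,e^{-\lambda^2}+\frac12\int_{\lambda^2}^\infty\sqrt{t^2-4t}\;e^{-t}\,\mathrm dt,\tag{7}
$$

*and in the real case,*

$$
\rho(\lambda)=\left(\lambda+\sqrt{\lambda^2-4}\right)\varphi(\lambda)+e^{-2}Q\left(\sqrt{\lambda^2-4}\right)-Q(\lambda).\tag{8}
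$$

*Proof outline:* The MSE is smooth and even in $\eta$, so it has no linear term at the origin. Its value there is $\rho(\lambda)\sigma^2$. Appendix B gives the full proof.

For fixed $\sigma$, the remainder in (6) is $\mathcal O(|\eta|^2)$. This implies [4, Prop. 2], where it is $\mathcal O(|\eta|)$. For large thresholds, the remainder is also a small fraction of the displayed term $|x|^2$.

## IV. Comparison with Earlier Proofs

The only earlier proofs we know of are those of [3], for $\lambda=2$, and [4]. Both start from the moments of the estimate above the threshold; see [3, Eq. (27)] and [4, Eqs. (29) and (30)].

At high SNR, [4, App. A] expands the gain and the squared estimate with remainder bounds, and establishes an exponential tail bound. It then estimates five truncated expectations, three of them by further Taylor expansions modeled on [3, Lemma 1]. Finally, it cancels the terms of size $|x|^2$. Appendix A replaces all of these steps by the identity (10) and the triangle inequalities (11).

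At low SNR, [4, App. B] expands the exceedance probability and two conditional moments separately, and refers to [3] for the radial integral. Appendix B treats a single even function and evaluates the integral directly.

The general devices we use are classical. Writing an estimator as the observation plus a correction is the starting point of Stein's risk calculation [6], although we need no integration by parts to handle the cross term. Boundedness of the correction is exploited, for example, in [7]. Subtracting a variable of known mean is the control variate method [8]. Removing odd-order terms by Gaussian smoothing and symmetry is also standard; see [9, Sec. 4.2] for a recent instance. Our contribution is the observation that, given (3), one control variate reduces the high-SNR expansion to an elementary pointwise bound.

## V. Conclusion

The fixed-point equation behind self-Wiener filtering also gives a short analysis of its error. It yields the high-SNR expansion with an explicit remainder of the correct order, using only four moments of the noise. The low-SNR expansion follows from symmetry. Both arguments treat real and complex data together, uniformly in the threshold.

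## Appendix A: Proof of Proposition 1

Define

$$
T\triangleq|\xi|^2-1-2\Re\{\xi/\eta\},\qquad
D\triangleq\left(|w-\eta|^2-1\right)\mathbf 1_{\{|z|>\lambda\}}-T.
$$

Since $\mathbb E[T]=0$, and $w=0$ when $|z|\le\lambda$,

$$\mathsf{MSE}(\eta,\lambda)-(1-p)|x|^2-p\,\sigma^2=\sigma^2\,\mathbb E[D].$$

It therefore suffices to show that, for every value of $\xi$,

$$
|\eta|^2|D|\le4b^4,\qquad b\triangleq2+|\xi|.\tag{9}
$$

*Below the threshold.* If $|z|\le\lambda$, then $|\xi|\ge|\eta|-\lambda\ge|\eta|/2$, so $|\eta|^2\le4b^2$. Also $|D|=|T|\le(1+|\xi|)^2\le b^2$, because $|\eta|\ge1$. Multiplying these bounds gives (9).

*Above the threshold.* If $|z|>\lambda$, then (3) gives $|w-\eta|^2=|\xi|^2-2\Re\{\xi/w\}+|w|^{-2}$, so

$$
D=\frac1{|w|^2}+2\Re\left\{\frac{\xi\,(w-\eta)}{w\eta}\right\}.\tag{10}
$$

By (3) and the triangle inequality,

$$
|w-\eta|\le1+|\xi|,\qquad\left|\frac\eta w\right|\le1+\frac{|w-\eta|}{|w|}\le b.\tag{11}
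$$

Hence $|\eta|^2|D|\le b^2+2b^3\le4b^4$. This proves (9), and with it the first inequality in (4).

For Gaussian noise, $\mathbb E[|\xi|^4]\le3$, so Minkowski's inequality gives $4\,\mathbb E[b^4]\le4(2+3^{1/4})^4<500$. ∎

*Proof of Corollary 1:* We may take $\eta>0$. Fix $\xi$ and let $\eta\to\infty$. Eventually $|z|>\lambda$, so $\eta/w\to1$ by (11), and $w-\eta\to\xi$ by (3). Thus (10) gives $\eta^2D\to1+2\Re\{\xi^2\}$. By (9) and dominated convergence,

$$\eta^2\,\mathbb E[D]\to1+2\Re\{\mathbb E[\xi^2]\}.$$

Since $\mathbb E[\xi^2]$ is $0$ in the complex case and $1$ in the real case, (5) follows. ∎

## Appendix B: Proof of Proposition 2

We may take $\eta\in[-1,1]$. The noise density is $\psi(v)\propto e^{-a|v|^2}$, with $a=1$ on $\mathbb C$ and $a=1/2$ on $\mathbb R$. Integrating over the respective space,

$$
F(\eta)\triangleq\frac{\mathsf{MSE}(\eta,\lambda)-|x|^2}{\sigma^2}
=\int_{|z|>\lambda}\left(|w(z)|^2-2\eta\,\Re\{w(z)\}\right)\psi(z-\eta)\,\mathrm dz.
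$$

The substitution $z\mapsto-z$ shows that $F$ is even.

On the domain of integration, we have $|z|>2$, $|w(z)|\le|z|$ and $|z-\eta|\ge|z|-1$. Moreover, $\partial_\eta\psi(z-\eta)=2a(\Re\{z\}-\eta)\psi(z-\eta)$. The integrand and its first two $\eta$-derivatives are therefore bounded by $C|z|^4e^{-(|z|-1)^2/2}$, with $C$ an absolute constant. We may thus differentiate twice under the integral, and

$$
|F''(\eta)|\le c(\lambda)\triangleq C\int_{|z|>\lambda}|z|^4e^{-(|z|-1)^2/2}\,\mathrm dz.
$$

The function $c$ is finite and decreases to zero. Evenness gives $F'(0)=0$, so $|F(\eta)-F(0)|\le c(\lambda)\eta^2$. This is (6) with $\rho(\lambda)=F(0)=\mathbb E[|w(\xi)|^2]$.

It remains to evaluate this constant. By (2), for $r=|z|>\lambda$,

$$
|w(z)|^2=gr^2-1=\tfrac12\left(r^2-2+r\sqrt{r^2-4}\right).\tag{12}
$$

In the complex case, $t=|\xi|^2$ has density $e^{-t}$. Integrating (12), with $\int_{\lambda^2}^\infty(t-2)e^{-t}\,\mathrm dt=(\lambda^2-1)e^{-\lambda^2}$, gives (7).

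In the real case, $r=|\xi|$ has density $2\varphi(r)$. Put $\mu=\sqrt{\lambda^2-4}$. Substituting $s=\sqrt{r^2-4}$ in the last term of (12) gives

$$
F(0)=\int_\lambda^\infty(r^2-2)\varphi(r)\,\mathrm dr+e^{-2}\int_\mu^\infty s^2\varphi(s)\,\mathrm ds.
$$

Now (8) follows from $\int_u^\infty s^2\varphi(s)\,\mathrm ds=u\varphi(u)+Q(u)$ and $e^{-2}\varphi(\mu)=\varphi(\lambda)$. ∎
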